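# Joint Calibration of Samples and Tasks in Feature Learning with Three or More Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task feature learning estimates several regression models that use a common small set of features. Calibrated variants give each task its own noise level, and robust variants down-weight noisy samples. We ask whether both can be done as accurately as if all noise levels were known. The noise level of sample $k$ in task $i$ is a product $\sigma_k\tau_i$ of arbitrary unknown positive numbers. There are $m\ge3$ tasks sharing $s$ of $d$ features, and the design is sub-Gaussian, well conditioned and independent of the noise. Given $s$ and a conditioning bound, our algorithm satisfies, with high probability under Gaussian noise,
$$\sum_{i=1}^m\frac{\|\hat w_i-w_i^\star\|^2}{\tau_i^2}\le C\,\frac{sm+K}{\sum_{k>CK}\sigma_{(k)}^{-2}},\qquad K\asymp s\log(ed/s)+\log(mn),$$
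where the denominator omits the $CK$ least noisy of the $n>CK$ samples. Apart from this omission and the term $\log(mn)$, this is the minimax rate with known noise levels. The algorithm makes a number of passes over the data that is logarithmic in $mn$ and in the dynamic range. The guarantee extends to elliptical noise without moment conditions. We also treat an arbitrary fixed design common to the tasks, without sparsity, when the noise is spherical and crude range bounds are given. There we match known-noise weighted least squares on any given linear functional, up to a constant and the omission of $d$ times a polylogarithmic number of samples.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—Data Mining

**Keywords:** Multi-task learning; feature selection; calibration; heteroskedasticity; hard thresholding

## 1. INTRODUCTION

In multi-task feature learning, related regression problems are fitted together under the assumption that the same few features matter in all of them [1, 14]. A typical data set records several responses per subject, such as several cognitive scores per patient. With $m$ tasks, $n$ samples, $s$ relevant features out of $d$ and unit noise, the minimax squared error for well-conditioned designs is of order $s(m+\log(ed/s))/n$ [14].

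Noise usually varies in two ways, since responses differ in scale and subjects differ in reliability. Calibrated Multivariate Regression (CMR) [13] addresses the first by using one square-root loss per task. Gong et al. [10] give a fast dual algorithm for a variant of CMR. They also point out that Robust Feature Selection (RFS) [19] applies the same device to samples instead of tasks. Their comparison suggests the question studied here: can one calibrate both, efficiently, and be as accurate as an estimator that knows every noise level? The possible gain is unbounded. Unweighted least squares pays for the arithmetic mean of the sample variances, while the informed estimator pays for their harmonic mean.

Samples are much harder to calibrate than tasks. Each has only $m$ responses, and a precise sample cannot be recognized until the fit is already precise. For a single task this obstacle cannot be overcome. If $q$ unidentified samples have variance at most one, Compton and Schramm [6] show that the optimal error can be polynomially worse than $\sqrt{d/q}$. They also give evidence of computational hardness for $q\ll d^{3/4}n^{1/4}$. A recent survey [15] lists optimal polynomial-time estimation under such heterogeneity as an open direction.

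We show that both barriers disappear with three or more tasks. Our contributions are as follows.

1. For well-conditioned sub-Gaussian designs independent of the noise, we attain the bound in the abstract for every profile of task and sample noise levels (Theorem 2). In particular, $O(s\log(ed/s)+\log(mn))$ precise samples suffice, however noisy the others are.
2. The algorithm is a reweighted hard thresholding iteration. The dynamic range of the data affects only its running time, and only logarithmically.
3. For a common fixed design and spherical noise, without sparsity and given range bounds, we remove all conditions on the design. The noise levels may then depend on the features in any way (Theorem 3).
4. Lower bounds show that the rate in Theorem 2 is optimal when the omitted samples carry at most half of the total precision and $\log(mn)$ is not the dominant term (Theorem 4).

Section 2 states the model, Section 3 presents and analyzes the algorithms, Section 4 gives the lower bounds, and Section 5 concludes.

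## 2. PRELIMINARIES

For samples $k=1,\dots,n$ and tasks $i=1,\dots,m$ we observe $x_{ki}\in\mathbb R^d$ and
$$y_{ki}=x_{ki}^Tw_i^\star+\epsilon_{ki}.$$
The matrix $W^\star=[w_1^\star,\dots,w_m^\star]$ has at most $s$ nonzero rows, where $1\le s\le d$. Write $y_k=A_kW^\star+\epsilon_k\in\mathbb R^m$, where $A_kW=(x_{ki}^Tw_i)_{i\le m}$, and let $A_k^*$ be the adjoint of $A_k$. Fix $\kappa\ge1$.

**Assumption D.** The tuples $(x_{k1},\dots,x_{km})$ are independent over $k$. For every unit vector $v$,
$$\mathbb E(v^Tx_{ki})^2\ge1/\kappa,\qquad \mathbb E\exp\big((v^Tx_{ki})^2/\kappa\big)\le2.$$

This covers both a common design and task-specific designs.

**Assumption N.** The noise is $\epsilon_k=\rho_k\,\mathrm{diag}(\tau)R_k\theta_k$. The $\theta_k$ are uniform on the unit sphere of $\mathbb R^m$, independent of each other and of the design. The numbers $\rho_k,\tau_i>0$ and the matrices $R_k$ are fixed and unknown. The singular values of $R_k$ lie in $[1/\kappa,\kappa]$.

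The matrices $R_k$ allow correlation between tasks. Random radii, independent of the directions and the design, are handled by conditioning. The *Gaussian case* is
$$\epsilon_k=\sigma_k\,\mathrm{diag}(\tau)R_k\xi_k,\qquad \xi_k\sim N(0,I_m),\qquad \rho_k=\sigma_k\|\xi_k\|.$$
Increasing rearrangements are written $\rho_{(k)}$ and $\sigma_{(k)}$.

In terms of residuals $r_{ki}$, the CMR loss is $\sum_i(\sum_kr_{ki}^2)^{1/2}$ and the RFS loss is $\sum_k(\sum_ir_{ki}^2)^{1/2}$. Each reweights along one index only, and by the inverse first power of the residual norm. The efficient weight is $(\sigma_k\tau_i)^{-2}$.

For a failure probability $\alpha\in(0,1/2]$ put
$$K=\lceil s\log(ed/s)+\log(mn/\alpha)\rceil,\qquad D=sm+K\le2mK.$$
Unnumbered constants $c,C>0$ depend only on $\kappa$ and may change between occurrences. Besides the scalar Hoeffding, Chernoff and Bernstein inequalities, we use three standard facts.

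* **(F1)** [23] The unit sphere of $\mathbb R^r$ has a $1/4$-net $\mathcal N$ with at most $9^r$ points. The largest absolute value of a linear or quadratic form on the sphere is at most twice that on $\mathcal N$. The unit ball lies in the convex hull of $2\mathcal N$.
* **(F2)** [12] Let $m\ge3$, and let $f$ be $1$-Lipschitz on a product of unit spheres of $\mathbb R^m$ with the product Riemannian metric. Then $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-(m-2)t^2/2}$.
* **(F3)** [22] Let $Z_k$ be independent centered symmetric $r\times r$ matrices with $\|Z_k\|\le v$ and $\|\sum_k\mathbb EZ_k^2\|\le v$. Then $\mathbb P(\|\sum_kZ_k\|\ge t)\le2re^{-t^2/(3v)}$ for $0<t\le1$.

## 3. FORMULATION AND EFFICIENT ALGORITHMS

Given estimates $\hat\tau_i$ of the relative task scales, we work with the loss
$$\sum_{k=1}^n\log\Big(\delta^2+\sum_{i=1}^m(y_{ki}-x_{ki}^Tw_i)^2/\hat\tau_i^2\Big)\tag{1}$$
over row-sparse matrices. Its gradient weights a sample by the inverse *square* of its residual norm, and the radius $\delta$ caps this weight. The loss is not convex, and we do not compute its global minimum. We lower $\delta$ geometrically and prove that the error always stays below a small multiple of $\delta$.

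For $z\in\mathbb R^m$ define
$$p(z)=\frac1{1+\|z\|^2},\qquad \psi(z)=p(z)z,\qquad J(z)=\nabla\psi(z)=p(z)I-2\psi(z)\psi(z)^T.$$
Direct calculation gives
$$\|\psi\|^2=p(1-p),\qquad\|J\|\le p,\qquad\|\nabla p\|\le2p^{3/2},\qquad\|\nabla J\|\le6p^{3/2}.\tag{2}$$
The function $p^{-1/2}$ is $1$-Lipschitz. Hence, if $p(z)^{1/2}\|u\|\le1/2$, then $p\le4p(z)$ on the segment from $z$ to $z+u$, and
$$\max\{|p(z+u)-p(z)|,\ \|J(z+u)-J(z)\|\}\le48\,p(z)^{3/2}\|u\|.\tag{3}$$
The next lemma is where three tasks are needed.

**LEMMA 1.** *Let $m\ge3$ and let $\theta$ be uniform on the unit sphere. For every $m\times m$ matrix $B$,*
$$\mathbb EJ(B\theta)\succeq\frac{I}{3(1+\|B\|^2)}.$$

PROOF. By the singular value decomposition and rotation invariance we may take $B$ diagonal. Then $\mathbb EJ(B\theta)$ is diagonal by sign symmetry. The divergence theorem on the sphere gives, for smooth $f$,
$$\mathbb E\,\partial_jf(\theta)=\mathbb E\,\theta_j\big[(m-1)f(\theta)+\theta^T\nabla f(\theta)\big].$$
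For $f(z)=z_jp(Bz)$ we have $\partial_jf=J_{jj}(Bz)$ and $z^T\nabla f=z_jp(2p-1)$, where $p=p(Bz)$. Therefore
$$\mathbb EJ_{jj}(B\theta)=\mathbb E\big[\theta_j^2\,p\,(m-2+2p)\big]\ge\frac{m-2}{m(1+\|B\|^2)}.\qquad\square$$

### 3.1 Calibrating the Samples

In this subsection Assumptions D and N hold with all $\tau_i=1$. Either $m\ge3$, or $m=1$ and $R_k=1$. The second case will supply the pilot fits of Section 3.2. Here $K$ may be any number at least $s\log(ed/s)+\log(mn)$.

For a matrix $W$ and a radius $\delta$, let $r_k=y_k-A_kW$ and define
$$\hat Q(W,\delta)=\sum_kp(r_k/\delta),\qquad \mathcal T_\delta(W)=H_{s'}\Big(W+\frac{\gamma}{\hat Q(W,\delta)}\sum_kp(r_k/\delta)A_k^*r_k\Big).$$
The operator $H_{s'}$ keeps the $s'$ rows of largest norm and sets the others to zero. The parameters $s',\gamma,\mu,C_0,Q_0$ are fixed before Theorem 1.

> **Algorithm 1: Sample Calibration**
>
> 1. Set $W\leftarrow0$ and $\delta\leftarrow C_0\max_k\|y_k\|$.
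> 2. While $\hat Q(W,\delta)\ge Q_0$, set $W\leftarrow\mathcal T_\delta(W)$ and then $\delta\leftarrow(1-\mu)\delta$.
> 3. Apply $W\leftarrow\mathcal T_\delta(W)$ a further $\lceil\mu^{-1}\log n\rceil$ times. Return $(W,\delta)$.

For an integer $b\ge1$, let $\mathcal U_b$ be the set of $d\times m$ matrices of unit Frobenius norm with at most $bs$ nonzero rows.

**LEMMA 2.** *Fix $L\ge1$ and weights $\pi_k\in(0,1]$ with sum $\Pi$. With probability at least $1-e^{-3K}$, all $U\in\mathcal U_b$ satisfy*
$$\Big|\sum_k\pi_k\big(\|A_kU\|^2-\mathbb E\|A_kU\|^2\big)\Big|\le C\big(\sqrt{bK\Pi}+bK\big),\tag{4}$$
$$\sum_k\big(\|A_kU\|^2-L^2/\pi_k\big)_+\le C\big(\Pi/L^2+bK\big).\tag{5}$$

PROOF. The number $\|A_kU\|^2$ is a convex combination of the numbers $(x_{ki}^Tv_i)^2$, where the $v_i$ are the normalized nonzero columns of $U$. The coefficients do not depend on $k$. By convexity it suffices to treat each task separately, with a $bs$-sparse unit vector in place of $U$.

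Take a net as in (F1) on each support. Over all tasks and supports there are at most $e^{CbK}$ net points. Bernstein's inequality and (F1) give (4).

The left side of (5) is convex in the vector, so it suffices to bound it at twice a net point $v$. With $g=2x_{ki}^Tv$,
$$\mathbb E\exp\Big(\frac{(g^2-L^2/\pi_k)_+}{4\kappa}\Big)\le1+2e^{-L^2/(4\kappa\pi_k)}\le\exp(8\kappa\pi_k/L^2).$$
Multiply over $k$, then apply Markov's inequality and a union bound. □

For $\delta\in(0,\infty]$ put $z_k=\epsilon_k/\delta$, $p_k=p(z_k)$ and $Q=Q(\delta)=\sum_kp_k$. Thus $Q$ is the effective number of samples at radius $\delta$. The next lemma holds at all radii at once, which lets the algorithm reuse its data.

**LEMMA 3.** *There are $c_1\in(0,1/2]$ and $C_1\ge1$, depending only on $\kappa$, with the following property. For each $b$ and $\varepsilon\in(0,1/2]$ there are $\eta>0$ and $C_2\ge1$, depending only on $\kappa,b,\varepsilon$, for which the statement below holds.*

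*Call $\delta$ admissible if $Q(\delta)\ge C_2K$ and, when $m=1$, also $Q(\delta)\ge(1-c_1)n$. Let $n\ge C_2K$. With probability at least $1-3e^{-K}$, for all admissible $\delta$, all $U,V\in\mathcal U_b$ and all $t\in[0,\eta]$, the vectors $u_k=A_kU$ and $v_k=A_kV$ satisfy:*

*(a) $\sum_k\|u_k\|^2\le2\kappa n$ and $c_1Q\le\sum_ku_k^TJ(z_k)u_k\le C_1Q$;*

*(b) $|\sum_ku_k^T\psi(z_k)|\le C_1\sqrt{bQD/m}$;*

*(c) $\sum_k\|u_k\|\,\|\psi(z_k+tv_k)-\psi(z_k)-tJ(z_k)v_k\|\le\varepsilon tQ$;*

*(d) $\sum_k|p(z_k+tv_k)-p_k|\le\varepsilon Q$.*

PROOF. We choose $L$ large, then $\eta$ small, then $C_2$ large. Put $\bar p_k=\delta^2/(\delta^2+\rho_k^2)$ and $\bar Q=\sum_k\bar p_k$. These quantities are deterministic, and they are within a factor $\kappa^2$ of $p_k$ and $Q$. We consider only radii with $\bar Q\ge C_2K/\kappa^2$, which include all admissible ones.

*Step 1: a finite grid.* Take the $n^2$ radii in $(0,\infty]$ at which $\bar Q$ is a positive multiple of $1/n$. Apply Lemma 2 at each of them with $\pi_k=\bar p_k$. The total failure probability is at most $e^{-K}$. The grid point $\infty$ gives the first claim in (a).

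For any $\delta$, let $\delta'\ge\delta$ be the next grid point, and mark its quantities with a prime. Then $\sum_k|\bar p_k-\bar p_k'|\le1/n$. We have
$$p_k'-p_k=(\delta^{-2}-\delta'^{-2})\|\epsilon_k\|^2p_kp_k',$$
and the same identity holds for $\bar p_k$ with $\rho_k$ in place of $\|\epsilon_k\|$. Hence $\sum_k|p_k-p_k'|\le C/n$. Since $\psi(z_k)=\sqrt{p_k(1-p_k)}\,\epsilon_k/\|\epsilon_k\|$,
$$\|\psi(z_k)-\psi(z_k')\|^2\le|p_k-p_k'|,\qquad\|J(z_k)-J(z_k')\|\le3|p_k-p_k'|.$$
Together with $\sum_k\|u_k\|^2\le2\kappa n$, this shows that replacing $\delta$ by $\delta'$ changes the sums in (a) and (b), and the sum $\sum_k\bar p_k\|u_k\|^2$, by at most $C$. The replacement can only increase the left side of (5).

Call $k$ *large for $U$* if $\bar p_k\|u_k\|^2>2L^2$. For such $k$ we have $\|u_k\|^2\le2(\|u_k\|^2-L^2/\bar p_k)$. So at every radius under consideration, (4) and (5) give
$$c\bar Q\le\sum_k\bar p_k\|u_k\|^2\le C\bar Q,\qquad\sum_{k\text{ large for }U}\|u_k\|^2\le C\bar Q/L^2.\tag{6}$$
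Since $\|J\|\le p$, the upper bound in (a) follows.

*Step 2: parts (c) and (d).* If $k$ is not large for $V$, then $p_k^{1/2}\|tv_k\|\le C\eta L\le1/2$. By (3), its term in (c) is at most $C\eta L\,t\,p_k\|u_k\|\|v_k\|$, and its term in (d) is at most $C\eta Lp_k$.

If $k$ is large for $V$, its term in (c) is at most $2t\max(\|u_k\|,\|v_k\|)^2$, because $\|J\|\le1$. Moreover, $k$ is large for whichever of $U,V$ attains this maximum. Its term in (d) is at most $1\le\|v_k\|^2$.

By (6) and Cauchy–Schwarz, (c) and (d) hold with $C(\eta L+L^{-2})$ in place of $\varepsilon$. Our choice of $L$ and $\eta$ makes this at most $\varepsilon$.

*Step 3: part (b) and the lower bound in (a).* Condition on a design for which Step 1 holds. By that step it suffices to consider grid points. Take a net as in (F1) on each row support. There are at most $e^{CbD}$ pairs of a grid point and a net point $U$.

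We have $\rho_k/\delta\le\bar p_k^{-1/2}$. For $m\ge3$, (2) therefore shows that $\psi(z_k)$ and $J(z_k)$ are Lipschitz in $\theta_k$, with constants $C\bar p_k^{1/2}$ and $C\bar p_k$.

The sum in (b) is odd in $(\theta_k)_k$, so it has mean zero. By (6) its Lipschitz constant is at most $C\bar Q^{1/2}$. Now (F2), a union bound and (F1) prove (b), with failure probability at most $e^{-K}$. For $m=1$, use Hoeffding's inequality and $|\psi(z_k)|\le p_k^{1/2}$ instead.

For $m\ge3$, split the quadratic form in (a) into large and non-large indices. By (6), the non-large part has Lipschitz constant at most $CL\bar Q^{1/2}$. The large part is at most $C\bar Q/L^2$ in absolute value. Recall that $D\le2mK$. By (F2) and (F1), outside an event of probability $e^{-K}$ the form differs from its conditional mean by at most
$$CL\sqrt{bK\bar Q}+C\bar Q/L^2,$$
uniformly on $\mathcal U_b$. By Lemma 1 and (6), the mean is at least $c\bar Q$. The deviation is at most half of this for large $L$ and $C_2$.

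For $m=1$ we have $p_k=\bar p_k$ and $J(z_k)=p_k(2p_k-1)\ge3p_k-2$. Applying (4) with weights $p_k$ and with weights $1$ gives
$$\sum_kJ(z_k)u_k^2\ge n/\kappa-3\kappa(n-Q)-C\sqrt{bKn}.$$
This is at least $n/(4\kappa)$ when $c_1\le1/(6\kappa^2)$ and $C_2$ is large. □

We now fix the parameters:
$$\mu=\varepsilon=\frac{c_1}{16C_1},\quad\gamma=\frac1{2C_1},\quad s'=\lceil1+\mu^{-2}\rceil s,\quad b=\frac{3s'}s,\quad a=\frac{c_1}8.$$
Enlarge $C_2$ so that $2\sqrt{2b/C_2}\le\mu\eta$. Let $Q_0=8C_2K$ if $m\ge3$, and $Q_0=(1-a)n$ if $m=1$. Let $C_0$ be a sufficiently large constant depending on $\kappa$.

**THEOREM 1.** *In the setting of this subsection, let $n\ge CK$. With probability at least $1-4e^{-K}$, the conclusions of Lemma 3 hold, Algorithm 1 terminates, and its output satisfies*
$$\|W-W^\star\|_F^2\le\frac{C\delta^2D}{m\,Q(\delta)}.\tag{7}$$
*Moreover $K\le Q(\delta)\le CK$ if $m\ge3$, and $n/2\le Q(\delta)\le(1-a/2)n$ if $m=1$.*

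PROOF. We show that $\delta$ stays admissible and that $\|W-W^\star\|_F\le\eta\delta$ throughout.

*Initialization.* By the Paley–Zygmund inequality, $\|A_kW^\star\|\ge c\|W^\star\|_F$ with probability at least $c$. By symmetry of the noise, $\|y_k\|\ge\|A_kW^\star\|$ with conditional probability at least $1/2$. So $\max_k\|y_k\|\ge c\|W^\star\|_F$ outside an event of probability $e^{-cn}\le e^{-K}$. At the initial radius, Lemma 3(a) then gives
$$n-Q\le\sum_k\|y_k-A_kW^\star\|^2/\delta^2\le Cn/C_0^2.$$
Both properties therefore hold initially when $C_0$ is large.

*One step.* Suppose both hold, and put $\Delta=(W^\star-W)/\delta$. Then $r_k/\delta=z_k+A_k\Delta$, so Lemma 3(d) gives $|\hat Q-Q|\le\varepsilon Q$. We have $W^+:=\mathcal T_\delta(W)=H_{s'}(Z)$, where
$$Z=W+\frac{\gamma\delta}{\hat Q}\sum_kA_k^*\psi(z_k+A_k\Delta).$$
Let $S$ be the union of the row supports of $W^\star$, $W$ and $W^+$, so $|S|\le bs$. By Lemma 3(a), the compression of $(\gamma/\hat Q)\sum_kA_k^*J(z_k)A_k$ to the rows in $S$ has spectrum in $[4\mu,1]$. Expand $\psi$ around $z_k$ and use parts (b) and (c). This yields
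$$\|Z_S-W^\star\|_F\le(1-3\mu)\|W-W^\star\|_F+\delta\sqrt{bD/(mQ)}.$$

If $s'<d$, thresholding discards at most $s$ rows of the true support. Each is no longer than any kept row outside that support, and there are at least $s'-s$ such rows. Hence
$$\|W^+-W^\star\|_F\le\big(1+\sqrt{s/(s'-s)}\big)\|Z_S-W^\star\|_F.$$
This also holds if $s'\ge d$. The prefactor is at most $1+\mu$, so
$$\|W^+-W^\star\|_F\le(1-2\mu)\|W-W^\star\|_F+2\delta\sqrt{bD/(mQ)}\le(1-\mu)\eta\delta.\tag{8}$$

*Admissibility.* Shrinking $\delta$ once changes each of $Q$ and $n-Q$ by a factor of at most $4$. The radius shrinks only when $\hat Q\ge Q_0$. For $m\ge3$ this implies $Q\ge4C_2K$. For $m=1$ it implies $n-Q\le2an=c_1n/4$. In both cases the new radius is admissible.

*Termination.* Since $Q\to0$ as $\delta\to0$, the loop ends, and then $\hat Q<Q_0$. Admissibility, $|\hat Q-Q|\le\varepsilon Q$ and $\varepsilon\le a/2$ give the stated ranges for $Q$. Iterating (8) in the last line of the algorithm bounds the error by $\eta\delta n^{-2}+\mu^{-1}\delta\sqrt{bD/(mQ)}$. As $Q\le n$ and $D\ge m$, this proves (7). □

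### 3.2 Calibrating the Tasks as Well

Theorem 1 needs the ratios $\tau_i/\tau_1$ only up to a constant factor. The residual norm of a task does not reliably provide them, because one very noisy sample may dominate it. We compare the tasks sample by sample instead. Let $\ell=C_3K$ for a large integer constant $C_3$, and let $n_0=\lceil16\ell/a\rceil$. The constant $\beta$ is specified in the proof.

> **Algorithm 2: Joint Calibration**
>
> 1. Run Algorithm 1 on each task separately, using the first $n_0$ samples. Let $r_{ki}$ be the residuals.
> 2. Let $I$ consist of the $\ell$ indices $k\le n_0$ with the largest $|r_{k1}|$. Let $\hat\tau_i$ be a median of $|r_{ki}|/|r_{k1}|$ over $k\in I$.
> 3. Run Algorithm 1 on all tasks together, using the samples $k>n_0$, the responses $y_{ki}/\hat\tau_i$, and $4\beta^2\kappa$ in place of $\kappa$.
> 4. Multiply column $i$ of the result by $\hat\tau_i$, and return this matrix $\hat W$.

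**THEOREM 2.** *Let $m\ge3$ and $n>CK$, and suppose Assumptions D and N hold. Algorithm 2 uses only the data and $s,\kappa,\alpha$. With probability at least $1-\alpha$,*
$$\sum_{i=1}^m\frac{\|\hat w_i-w_i^\star\|^2}{\tau_i^2}\le C\,\frac{sm+K}{m\sum_{k>CK}\rho_{(k)}^{-2}},\tag{9}$$
*and the algorithm performs at most $Cmnd\log(mn\Gamma)$ arithmetic operations, where*
$$\Gamma=\big(\|W^\star\mathrm{diag}(\tau)^{-1}\|_F+\rho_{(n)}\big)/\rho_{(1)}.$$
*In the Gaussian case, with probability at least $1-\alpha$,*
$$\sum_{i=1}^m\frac{\|\hat w_i-w_i^\star\|^2}{\tau_i^2}\le C\,\frac{sm+K}{\sum_{k>CK}\sigma_{(k)}^{-2}}.\tag{10}$$

PROOF. *The pilot fits.* Write $\epsilon_{ki}=\tau_i\nu_k\zeta_{ki}$, with $\nu_k=\rho_k/\sqrt m$ and $\zeta_{ki}=\sqrt m(R_k\theta_k)_i$. Each $\zeta_{ki}$ is symmetric, with variance and density bounded by $C$. Choose a constant $\beta\ge1$ such that $\mathbb P(|\zeta_{ki}|\notin[1/\beta,\beta])\le a/340$. Note that $n_0\le17\ell/a$. By Chernoff's bound, for each task, outside an event of probability $e^{-K}$, at most $\ell/10$ indices $k\le n_0$ have $|\zeta_{ki}|\notin[1/\beta,\beta]$.

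Conditionally on the magnitudes $|\epsilon_{ki}|$, task $i$ follows the model of Section 3.1 with $m=1$. Let $(\tilde w_i,\delta_i)$ be its output. Theorem 1 and Lemma 3(a) give
$$\sum_{k\le n_0}\big(x_{ki}^T(\tilde w_i-w_i^\star)\big)^2\le CK\delta_i^2,\qquad\sum_{k\le n_0}\frac{\epsilon_{ki}^2}{\delta_i^2+\epsilon_{ki}^2}\ge\frac{an_0}2,\tag{11}$$
where $C$ does not depend on $C_3$.

By the second inequality, at least $an_0/4\ge4\ell$ indices have $|\epsilon_{ki}|\ge\sqrt a\,\delta_i/2$. Let $\nu$ be the $2\ell$-th largest of $\nu_1,\dots,\nu_{n_0}$. One of those indices has $\nu_k\le\nu$ and $|\zeta_{ki}|\le\beta$. Hence $\delta_i\le C\tau_i\nu$. For large $C_3$, the first inequality in (11) then shows that at most $\ell/10$ indices have prediction error above $\tau_i\nu/(8\beta^3)$. Thus all but $\ell/5$ indices satisfy
$$\frac{\nu_k}\beta-\frac\nu{8\beta^3}\le\frac{|r_{ki}|}{\tau_i}\le\beta\nu_k+\frac\nu{8\beta^3}.\tag{12}$$
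Call these indices *regular for task $i$*.

*The task scales.* At least $\ell$ indices are regular for task $1$ and have $\nu_k\ge\nu$. They satisfy $|r_{k1}|/\tau_1\ge\nu/(2\beta)$, and therefore so does every $k\in I$. If $k\in I$ is regular for task $1$, the upper bound in (12) forces $\nu_k\ge\nu/(4\beta^2)$. If it is also regular for task $i$, then (12) places both $|r_{k1}|/(\tau_1\nu_k)$ and $|r_{ki}|/(\tau_i\nu_k)$ in $[1/(2\beta),2\beta]$. This applies to at least $3\ell/5$ elements of $I$. So $\hat\tau_i$ is within a factor $4\beta^2$ of $\tau_i/\tau_1$.

*The joint fit.* Condition on the first $n_0$ samples. The rescaled data satisfy the assumptions of Section 3.1, with radii $\tau_1\rho_k$, matrices $\mathrm{diag}(\tau_i/(\tau_1\hat\tau_i))R_k$ and constant $4\beta^2\kappa$. Write the final radius as $\tau_1\delta$. Theorem 1 gives
$$\sum_i\frac{\|\hat w_i-w_i^\star\|^2}{\tau_i^2}\le\frac{CD}{m\sum_{k>n_0}(\delta^2+\rho_k^2)^{-1}},\qquad\sum_{k>n_0}\frac{\delta^2}{\delta^2+\rho_k^2}\le CK.$$
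By the second inequality, at most $CK$ of these samples have $\rho_k\le\delta$. Each of the others has $(\delta^2+\rho_k^2)^{-1}\ge\rho_k^{-2}/2$. Since $n_0\le CK$, this proves (9). The total failure probability is at most $(5m+4)e^{-K}\le9\alpha/n$.

*Running time.* An iteration costs $O(nd)$ per task. In the joint run, $Q\ge1$ gives $\delta\ge c\rho_{(1)}/\sqrt n$. In pilot run $i$, we have $Q\ge n_0/2$, while all but $\ell/10$ noise values have magnitude at least $\tau_i\rho_{(1)}/(\beta\sqrt m)$. Hence $\delta_i\ge c\tau_i\rho_{(1)}/\sqrt m$. By Lemma 3(a), the initial radius of each run is thus at most $Cmn\Gamma$ times its final radius. Each run therefore makes at most $C\log(mn\Gamma)$ iterations.

*The Gaussian case.* Apply (9) conditionally on the radii. Each $\xi_j$ satisfies $\|\xi_j\|^2\le2m$ with probability at least $1/2$. For $k\le n/4$, Hoeffding's inequality shows that at least $k$ of the $4k$ least noisy samples satisfy it, except with probability $e^{-k/2}$. So, outside an event of probability $e^{-K}$, we have $\rho_{(k)}^2\le2m\sigma_{(4k)}^2$ for all $CK<k\le n/4$. Then
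$$m\sum_{k>CK}\rho_{(k)}^{-2}\ge\frac18\sum_{j>4CK+4}\sigma_{(j)}^{-2},$$
which gives (10) with a larger constant. □

**REMARK 1.** In the Gaussian case, suppose that $q\ge2CK$ unidentified samples have $\sigma_k\le\sigma$. Then (10) is at most $2C\sigma^2(sm+K)/q$, whatever the other noise levels are. When $\log(mn/\alpha)\lesssim s\log(ed/s)$, this is the rate one would obtain if the $q$ samples were pointed out. Note also that Theorem 2 permits both $d\gg n$ and $m\gg n$.

### 3.3 Arbitrary Fixed Designs

We now drop sparsity and all distributional conditions on the design, and take the tasks to be on a common scale. The model is
$$y_k=W^{\star T}x_k+\rho_k\theta_k,\qquad m\ge3,\tag{13}$$
with arbitrary fixed nonzero $x_k\in\mathbb R^d$, arbitrary $\rho_k>0$, and independent uniform directions $\theta_k$. The estimator is given $\lambda>0$ and an integer $T\ge1$ such that
$$\lambda\|W^\star\|_F^2\le1/m,\qquad\sum_kx_kx_k^T/\rho_k^2\preceq2^T\lambda I.\tag{14}$$
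Thus $T$ is the logarithm of a crude bound on the dynamic range.

In this subsection all constants are absolute. Write $\|U\|_M^2=\mathrm{tr}(U^TMU)$. Put $\eta_0=10^{-3}$, $\Lambda=\log(2mndT/\alpha)$ and $L=C_4T^2\Lambda$, with $C_4$ large. Different directions may be learned at very different speeds, so each sample receives its own radius.

> **Algorithm 3: Sample Calibration for a Fixed Design**
>
> Assign the samples independently to folds $I_1,\dots,I_{T+1}$, with probabilities $\pi_1=\dots=\pi_T=1/(2T)$ and $\pi_{T+1}=1/2$. Set $\hat W_0=0$ and $\hat P_0=\lambda I$. For $t=1,\dots,T+1$:
>
> 1. Set $\delta_k^2=L\,x_k^T\hat P_{t-1}^{-1}x_k$.
> 2. Let $\hat W_t$ minimize $F(W)=\frac\lambda2\|W\|_F^2+\frac12\sum_{k\in I_t}\log(\delta_k^2+\|y_k-W^Tx_k\|^2)$ subject to $\|(W-\hat W_{t-1})^Tx_k\|\le\eta_0\delta_k/2$ for all $k\in I_t$.
> 3. Set $\hat P_t=\lambda I+\sum_{k\in I_t}x_kx_k^T/(\delta_k^2+\|y_k-\hat W_t^Tx_k\|^2)$.
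>
> Return $\hat W=\hat W_{T+1}$.

We first analyze one round. Fix the fold $I_t$ and the radii $\delta_k$, and define
$$q_k=\frac1{\rho_k^2+\delta_k^2},\qquad M=\lambda I+\sum_{k\in I_t}q_kx_kx_k^T,$$
$$\mathcal R=\{W:\|(W-W^\star)^Tx_k\|\le\eta_0\delta_k\text{ for all }k\in I_t\}.$$

**LEMMA 4.** *Suppose $\|x_k\|_{M^{-1}}^2\le e^3\delta_k^2/L$ for all $k\in I_t$. With probability at least $1-\alpha/(8T)$, the function $F$ is strictly convex on $\mathcal R$ and has a stationary point $\bar W\in\mathcal R$ satisfying*
$$\|(\bar W-W^\star)^Tx_k\|\le C\sqrt\Lambda\,\|x_k\|_{M^{-1}}\quad\text{for all }k\le n.\tag{15}$$
*For any fixed $U$, outside a further event of probability $\alpha/2$,*
$$\langle U,\bar W-W^\star\rangle^2\le C\log(2/\alpha)\,\|U\|_{M^{-1}}^2/m.\tag{16}$$

PROOF. Let $\epsilon_k=\rho_k\theta_k$, $\psi_k(r)=r/(\delta_k^2+\|r\|^2)$ and $J_k=\nabla\psi_k(\epsilon_k)$. By (2) and Lemma 1, $\|J_k\|\le q_k$ and $\mathbb EJ_k\succeq q_kI/3$. Whiten by $M$ and apply (F3) with $v=C/L$. With probability at least $1-2mde^{-cL}$,
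$$\lambda I+\sum_{k\in I_t}x_kx_k^T\otimes J_k\succeq\tfrac14M\otimes I.$$
Let $\mathcal G$ be the set of $\theta=(\theta_k)_{k\in I_t}$ on which this holds. It is invariant under $\theta\mapsto-\theta$.

*A globally monotone equation.* Let $\Pi_k$ be the projection onto the ball of radius $\eta_0\delta_k$, and set
$$g_k(u)=\psi_k(\epsilon_k+\Pi_ku)+J_k(u-\Pi_ku),\qquad\Phi_\theta(\Delta)=\lambda\Delta+\sum_{k\in I_t}x_k\,g_k(\Delta^Tx_k)^T.$$
By (3), the map $u\mapsto g_k(u)-J_ku$ is Lipschitz with constant $48\eta_0q_k\le q_k/8$. Hence, for $\theta\in\mathcal G$,
$$\langle\Phi_\theta(\Delta)-\Phi_\theta(\Delta'),\Delta-\Delta'\rangle\ge\tfrac18\|\Delta-\Delta'\|_M^2.\tag{17}$$
Being continuous and strongly monotone, $\Phi_\theta$ is a bijection.

On $\mathcal R$ we have $\nabla F(W)=\lambda W^\star-\Phi_\theta(W^\star-W)$. So $F$ is strictly convex there, and $\bar W=W^\star-\Phi_\theta^{-1}(\lambda W^\star)$ is stationary provided it lies in $\mathcal R$. Put $\Delta_\theta=\Phi_\theta^{-1}(0)$. Then $\Delta_{-\theta}=-\Delta_\theta$. By (14) and (17),
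$$\|W^\star-\bar W-\Delta_\theta\|_M\le8\|\lambda W^\star\|_{M^{-1}}\le8/\sqrt m.\tag{18}$$

*Concentration in each direction.* Assume $U\ne0$. Let $\mathcal V$ consist of $U$ and all matrices $x_ke_i^T$, each normalized in $\|\cdot\|_{M^{-1}}$. Define the seminorm
$$N(\Delta)=\sqrt{m/L}\,\max_{V\in\mathcal V}|\langle V,\Delta\rangle|.$$
Then $\|\Delta^Tx_k\|\le CN(\Delta)\delta_k$ for $k\in I_t$. By (2), for fixed $\Delta$ the vector $g_k(\Delta^Tx_k)$ is therefore Lipschitz in $\theta_k$, with constant $C\sqrt{q_k}\,(1+N(\Delta))$.

For any vectors $h_k$ we have $\|\sum_{k\in I_t}x_kh_k^T\|_{M^{-1}}^2\le\sum_{k\in I_t}\|h_k\|^2/q_k$. Combining this with (17) gives, for $\theta,\theta'\in\mathcal G$,
$$\|\Delta_\theta-\Delta_{\theta'}\|_M\le8\|\Phi_{\theta'}(\Delta_\theta)-\Phi_\theta(\Delta_\theta)\|_{M^{-1}}\le C\,(1+N(\Delta_\theta))\,\mathrm{dist}(\theta,\theta').$$
Every seminorm satisfies
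$$N\Big(\frac\Delta{1+N(\Delta)}-\frac{\Delta'}{1+N(\Delta')}\Big)\le\frac{2N(\Delta-\Delta')}{1+N(\Delta)}.$$
It follows that, for each $V\in\mathcal V$, the function $f_V(\theta)=\langle V,\Delta_\theta\rangle/(1+N(\Delta_\theta))$ is odd and $C$-Lipschitz on $\mathcal G$.

Extend $f_V$ to the whole product of spheres with the same Lipschitz constant, and replace the extension by its odd part. The result agrees with $f_V$ on $\mathcal G$ and has mean zero. By (F2), $\max_V|f_V|\le C\sqrt{\Lambda/m}$ with probability at least $1-\alpha/(16T)$. On this event and $\mathcal G$,
$$\frac{N(\Delta_\theta)}{1+N(\Delta_\theta)}\le C\sqrt{\Lambda/L}\le\frac12.$$
So $N(\Delta_\theta)\le1$ and $|\langle V,\Delta_\theta\rangle|\le2|f_V|$. With (18) this proves (15), which implies $\bar W\in\mathcal R$. Applying (F2) to the single function corresponding to $U$ proves (16). □

**THEOREM 3.** *Assume (13) and (14). There is a nonrandom set $E$ of at most $CdT^3\Lambda$ samples with the following property. Let $H=\lambda I+\sum_{k\notin E}x_kx_k^T/\rho_k^2$. For every fixed $U\in\mathbb R^{d\times m}$, with probability at least $1-\alpha$, all minimization problems in Algorithm 3 are convex and*
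$$\langle U,\hat W-W^\star\rangle^2\le C\log(2/\alpha)\,\mathrm{tr}(U^TH^{-1}U)/m.\tag{19}$$
*For Gaussian noise $\sigma_k\xi_k$, the same holds with $m\sigma_k^2$ in place of $\rho_k^2$ in (14) and in $H$.*

PROOF. Define nonrandom matrices by $P_0=\lambda I$ and
$$P_t=\lambda I+\pi_t\sum_{k=1}^n\frac{x_kx_k^T}{\rho_k^2+Lx_k^TP_{t-1}^{-1}x_k}.\tag{20}$$
The recursion is monotone, so $P_{t-1}\preceq P_t$. After whitening by $P_t$, each fraction in (20) therefore has norm at most $1/L$. By (F3), with probability at least $1-\alpha/8$, replacing $\pi_t\sum_{k=1}^n$ by $\sum_{k\in I_t}$ changes every $P_t$ by a factor of at most $e^{1/(2T)}$ in the semidefinite order. Condition on such a partition.

*The algorithm tracks (20).* We prove by induction that
$$e^{-t/T}P_t\preceq\hat P_t\preceq e^{t/T}P_t,\qquad\|(\hat W_t-W^\star)^Tx_k\|\le C\sqrt\Lambda\,\|x_k\|_{P_t^{-1}}\ \text{ for all }k.$$
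For $t=0$ this follows from (14).

In round $t$, condition on the earlier folds, so that the radii are fixed. The matrix $M$ is within a factor $e^{(t-1/2)/T}\le e^2$ of $P_t$. Since $P_t\succeq P_{t-1}$, the hypothesis of Lemma 4 holds. For large $C_4$, both $\hat W_{t-1}$ and $\bar W$ have prediction error at most $\eta_0\delta_k/(4T)$ at every $x_k$. So the feasible set lies in $\mathcal R$ and contains $\bar W$. The problem is therefore convex, and $\hat W_t=\bar W$.

The same prediction bound puts $\hat P_t$ within a factor $e^{1/(2T)}$ of $M$. Together with (15), this completes the induction. The constant in the second claim comes from Lemma 4 and does not grow with $t$.

*Growth of $P_t$.* We use the coherence-reducing reweighting lemma of Cohen et al. [4]. For vectors $a_k\in\mathbb R^d$ and $h>0$, it provides weights $\omega_k\in[0,1]$, at most $d/h$ of them different from $1$, such that
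$$\omega_ka_k^TG^+a_k\le h\ \text{ for all }k,\qquad\text{where }G=\sum_k\omega_ka_ka_k^T.$$
Take $a_k=x_k/\rho_k$ and $h=\pi_1/(4L)$, and let $E=\{k:\omega_k\ne1\}$. Then $|E|\le8dTL$.

Suppose $P_{t-1}\succeq gG$ with $g>0$. When $\omega_k>0$, the $k$-th denominator in (20) is at most $(\rho_k^2/\omega_k)(1+Lh/g)$. Hence
$$P_t\succeq\lambda I+\frac{\pi_t}{1+\pi_1/(4g)}\,G.$$
The coefficient of $G$ is at least $2g$ whenever $g\le\pi_1/4$. By (14) we may start from $g=2^{-T}\pi_1/4$. Thus $P_T\succeq\pi_1G/4$, and $P_{T+1}\succeq\lambda I+G/4\succeq H/4$. Now (16), applied in the last round, gives (19). The failure probability is at most $7\alpha/8$.

*Gaussian noise.* Obtain $\omega,G,E$ from $a_k=x_k/(\sqrt m\,\sigma_k)$, with $h/4$ in place of $h$. Put
$$\omega_k'=\omega_k\frac{\|\xi_k\|^2}{2m}\mathbf 1\{\|\xi_k\|^2\le2m\},\qquad G'=\sum_k\omega_k'\frac{x_kx_k^T}{\rho_k^2}=\frac12\sum_{\|\xi_k\|^2\le2m}\omega_ka_ka_k^T.$$
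By (F3), $G/8\preceq G'\preceq G$ with probability at least $1-\alpha/8$. On this event, $\omega_k'x_k^TG'^+x_k/\rho_k^2\le h$ for all $k$. Condition on the radii and repeat the argument with $\omega'$ and $G'$. The second part of (14) is needed only in the form $G'\preceq2^T\lambda I$, which holds. □

**REMARK 2.** Consider weighted least squares on the samples outside $E$, with the true noise levels. Whenever this estimator is defined, its variance for the functional $\langle U,\cdot\rangle$ is at least $\mathrm{tr}(U^TH^{-1}U)/m$. So (19) is a comparison direction by direction, however ill conditioned the design is.

### 3.4 Discussion

The analysis of CMR [13] assumes identically distributed noise across samples. Its bound involves the largest task noise level and requires $n\gtrsim s(m+\log d)$. Massias et al. [17] estimate a noise covariance across samples within a convex multi-task formulation, including a version for known blocks. We know of no earlier bound of the form (10) for these estimators or for RFS.

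The closest results on arbitrary sample variances concern a common mean, which is the case $d=1$, $x_k=1$, with equal task scales. Chierichetti et al. [3] reach the known-variance rate for $m\gtrsim\log n$. Compton and Valiant [7] reach it up to logarithmic factors for $m\ge2$. Both omit only one sample, so our theorems do not contain theirs. The insight that several coordinates help to reveal a sample's variance comes from that work. Theorems 2 and 3 treat high-dimensional regression, where differences between responses no longer reveal the noise and where the single-task problem appears computationally hard [6].

Several ingredients are known. The logarithmic loss and the factor $m-2$ go back to the common-mean problem of Neyman and Scott [18]. Carroll and Cline [2] study weights estimated from replicates, asymptotically and in fixed dimension. Lemma 1 is an integration by parts in the manner of Stein [21]. Shrinking a smoothing parameter is standard in reweighted least squares [8], and repeated localization around an improving estimate is used for entangled means in [9]. Thresholding at an enlarged sparsity level follows [11, 20]. The recursion (20) resembles the iteration for Lewis weights [5].

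## 4. LOWER BOUNDS

The following bounds follow the standard arguments, as in [14]. They hold even when the noise levels are known. Constants in this section are absolute.

**THEOREM 4.** *Let the tasks share a design with independent rows $N(0,I_d)$, and let the noise be Gaussian with $R_k=I$. Fix $\sigma$, $\tau$ and any estimator, and write $\mathcal L=\sum_i\|\hat w_i-w_i^\star\|^2/\tau_i^2$. In each case below, some $W^\star$ with at most $s$ nonzero rows satisfies $\mathbb P(\mathcal L\ge ct)\ge c$:*

*(i) $d\ge Cs$, and $t>0$ satisfies $\sum_k\log(1+t/\sigma_k^2)\le cs\log(ed/s)$;*

*(ii) $t=s(m+\log(ed/s))/\sum_k\sigma_k^{-2}$.*

PROOF. Rescale so that $\tau_i=1$, and put $\Omega=\sum_k\sigma_k^{-2}$.

For $d\ge Cs$, the sparse Varshamov–Gilbert bound [16] gives a set $\mathcal P$ of $s$-sparse unit vectors with mutual distances at least $1/2$ and $\log|\mathcal P|\ge\max\{4,c's\log(ed/s)\}$. Let $w_1^\star$ be uniform on $\sqrt t\,\mathcal P$, and set the other columns to zero. Each $y_{k1}$ has variance $t+\sigma_k^2$. So the mutual information between $w_1^\star$ and the data is at most $\frac12\sum_k\log(1+t/\sigma_k^2)$. Fano's inequality proves (i).

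Since $\log(1+x)\le x$, part (i) gives the term $s\log(ed/s)/\Omega$ in (ii) when $d\ge Cs$. For smaller $d$, this term is dominated by a multiple of $sm/\Omega$.

To obtain $sm/\Omega$, let the entries of $s$ fixed rows range over $\{0,\Omega^{-1/2}\}$. Neighboring hypotheses have Kullback–Leibler divergence $1/2$. By Assouad's lemma, for some hypothesis the rounded estimator errs in at least $csm$ entries on average. It never errs in more than $sm$ entries, so it errs in at least $csm/2$ with probability at least $c/2$. Each such error contributes at least $1/(4\Omega)$ to $\mathcal L$. □

Part (ii) shows that (10) is optimal up to a constant when the omitted samples carry at most half of $\sum_k\sigma_k^{-2}$ and $\log(mn/\alpha)\lesssim s(m+\log(ed/s))$. In the two remarks below, $\alpha$ is a sufficiently small constant.

**REMARK 3.** Let $m$ be fixed, $d\ge Cs$ and $\log n\lesssim s\log(ed/s)$. Then the number of omitted samples has the optimal order. To see this, give $2q$ samples unit noise and the rest arbitrarily large noise. Part (i) forces an error of order $\exp(cs\log(ed/s)/q)-1$. A version of (10) omitting only $q$ samples would give $O(s\log(ed/s)/q)$. The two are compatible only if $q\gtrsim s\log(ed/s)$.

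**REMARK 4.** No estimator satisfies (9) for $m\le2$. Take $s=1$, $d=n$ and standard Gaussian noise. Then $\mathbb P(\rho_k^2\le t)\ge t/3$ for $t\le1$. By Chernoff's bound, with probability tending to one, $\rho_{(k)}^2\le6k/n$ for all $CK<k\le n/6$. The right side of (9) would then be $O(1/n)$, while part (ii) gives a lower bound of order $(\log n)/n$. This argument concerns (9), and we make no claim about (10) for two tasks.

## 5. CONCLUSIONS

With at least three tasks and a well-conditioned sub-Gaussian design independent of the noise, shared features can be learned efficiently while calibrating both tasks and samples. Under Gaussian noise, the error is within a constant of the known-noise rate, apart from a $\log(mn)$ term and the omission of $O(s\log(ed/s)+\log(mn))$ samples. Without sparsity, and with spherical noise and range bounds, a corresponding guarantee holds for every fixed design.

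Our constants are not optimized, and we report no experiments. Three problems remain open: adapting to unknown $s$, allowing arbitrarily ill-conditioned correlation between tasks, and proving a sparse version of Theorem 3.
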